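# How many rounds does pathwise control need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rogers' pathwise dual iteration solves a control problem of horizon $T$ in $T$ rounds, each an expectation over the paths of a reference process. This paper finds how far that number can be reduced, for problems with finitely many actions and total reward in $[0,1]$. We allow any method that computes its expectations exactly and sees states only through rewards, likelihood ratios and its own earlier results. If the one-step relative entropies of the controlled transitions have bounds adding up to $K$, the least worst-case error after $n$ rounds is $\frac12(1-e^{-K/n})^{\Theta(n)}$, which drops from nearly $\frac12$ to nearly $0$ at $n\sim K/\log K$. When the likelihood ratios are bounded by a fixed $B>1$, a fixed accuracy takes $(1+o(1))\,T\log B/\log T$ rounds. The lower bound comes from an explicit example, and the upper bound from a new iteration.

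Keywords: Stochastic control, pathwise optimisation, nested expectations, relative entropy, lower bound.

AMS Subject Classifications: 90C40, 90C39, 93E20, 65C05, 68Q17.

## 1 Introduction

The question in the title is meant as follows. A pathwise method runs a reference process to the horizon, does some calculation along the path, and takes an expectation. This produces a new function of the starting state, which may be fed into another calculation of the same kind. We call each repetition a *round*. Every round nests one more simulation inside the others, so we would like to use few of them.

The example we have in mind is the iteration of Rogers [14, Proposition 1]. After telescoping, it reads

$$
V^{(n+1)}_i(x)=V^{(n)}_i(x)+E^*\Big[\sup_{\mathbf a}\sum_{j=i}^{T-1}\Lambda_{i,j}(\mathbf a)\big\{f_j(X_j,a_j)+PV^{(n)}_{j+1}(X_j,a_j)-V^{(n)}_j(X_j)\big\}\,\Big|\,X_i=x\Big]. \tag{1}
$$

Here $\Lambda_{i,j}(\mathbf a)$ is the likelihood ratio of the controlled law to the reference law between dates $i$ and $j$, and $V_T^{(n)}$ is the terminal reward. Assuming that the one-step likelihood ratios are bounded by some $B$, Rogers shows that (1) reaches the value function in $T$ rounds. Chen, Ma, Liu & Yu [8] study the corresponding iteration in the framework of Brown, Smith & Sun [5], and prove monotone convergence in $T+1$ steps. These are the guarantees of ordinary backward induction, although every round looks at the whole future.

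For optimal stopping, where the iteration was studied by Chen & Glasserman [7], much more is possible. Chen & Goldberg [9] give an expansion whose error after $n$ levels of nesting is at most $1/(n+1)$ for rewards in $[0,1]$, whatever the horizon. For backward stochastic differential equations, Hutzenthaler, Kruse & Nguyen [12] show that Picard iteration converges like $C^n/\sqrt{n!}$, and that this iteration can do no better in general. There are also lower bounds for general planning algorithms, such as those of Kearns, Mansour & Ng [13] and Belomestny [4], but these count calls to a simulator and not rounds.

So *could a better calculation along the path solve general control problems in far fewer than $T$ rounds?* We shall show that, for fixed $B$ and fixed accuracy, one can save a factor of $\log T/\log B$ and asymptotically no more. The lower bound applies to every method which, like (1), knows a state only through the rewards, the likelihood ratios and the functions already computed. It holds even with two actions, so no such method can have the horizon-free guarantee of [9] for general control.

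The quantity that governs the answer is the relative entropy $K$ that the controller can create with respect to the reference law. We determine the best worst-case error for all $n$ and $K$, up to an absolute constant in the exponent. The result also covers Euler schemes for drift-controlled diffusions, uniformly in the dimension and the time step. Expectations are taken to be exact throughout, and we make no claims about sample sizes.

## 2 The problem and the main result.

We use the weak formulation of [14], with transitions that may depend on the date. Under a reference law $P^*$, the process $X$ is Markov on a measurable space $\mathcal X$. The action set $A$ is finite, of any size. Under action $a$, the transition at date $j$ has density $\varphi_j(x,x';a)$ with respect to the reference transition. We write

$$
Ph_{j+1}(x,a)=E^*[\,\varphi_j(x,X_{j+1};a)\,h_{j+1}(X_{j+1})\mid X_j=x\,].
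$$

The value function is given by $V_T=F$ and $V_j(x)=\max_a\{f_j(x,a)+PV_{j+1}(x,a)\}$. The rewards are measurable, and are normalised by known constants $b_j$:

$$
0\le f_j\le b_j,\qquad 0\le F\le b_T,\qquad b_0+\dots+b_T\le1. \tag{2}
$$

We say that the problem has *entropy at most $K$* if, for known constants $k_j$ and all $j,x,a$,

$$
H_j(x,a)\equiv E^*[\,(\varphi_j\log\varphi_j)(x,X_{j+1};a)\mid X_j=x\,]\le k_j,\qquad k_0+\dots+k_{T-1}\le K. \tag{3}
$$

If $\varphi_j\le B$ for all $j$, then (3) holds with $K=T\log B$.

Next we must say what a method is. A round of (1) first forms one-step integrals, and then takes an expectation over paths. We shall let a method know the whole law at each of these two stages.

A *label* is a sequence $g=(g_j)_{j=0}^T$ of measurable maps from $\mathcal X$ to standard Borel spaces. The *record* of a path between dates $i$ and $l$ is

$$
R^g_{i,l}=\Big(\big(g_j(X_j)\big)_{i\le j\le l},\ \big(\varphi_j(X_j,X_{j+1};a)\big)_{i\le j<l,\ a\in A}\Big).
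$$

From $g$ we make two new labels:

$$
\begin{aligned}
(\mathsf Sg)_i(x)&=\text{the $P^*$-law of } R^g_{i,(i+1)\wedge T}\text{ given }X_i=x,\\
(\mathsf Dg)_i(x)&=\text{the $P^*$-law of } R^g_{i,T}\text{ given }X_i=x.
\end{aligned}
$$

Each of them determines $g_i(x)$, so nothing is forgotten. Starting from the rewards, we set

$$
g^0_j(x)=f_j(x,\cdot)\quad(j<T),\qquad g^0_T=F,\qquad g^{n+1}=\mathsf D\mathsf Sg^n. \tag{4}
$$

An *$n$-round method* is any rule that produces a number from $g^n_0(x_0)$ and the constants $T,A,(b_j),(k_j)$. Its error is the distance of that number from $V_0(x_0)$. Let $\mathcal E_n(K)$ be the infimum, over $n$-round methods, of the worst error over all problems of entropy at most $K$ and all starting states. The constant answer $\frac12$ shows that $\mathcal E_n(K)\le\frac12$.

For $\lambda>0$, define

$$
\begin{aligned}
\tau(\lambda)&=\sup\Big\{q-p:\ 0<p<q\le1,\ \ q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le\lambda\Big\},\\
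\rho(\lambda)&=\inf_{z>0}\ \Big(1-\frac{\log(1+z)}z\Big)\exp\Big(\frac{\lambda}{z-\log(1+z)}\Big).
\end{aligned}
$$

**Theorem 1** *For all $K>0$ and $n\ge1$,*

$$
\tfrac12\,\tau(K/n)^n\ \le\ \mathcal E_n(K)\ \le\ \tfrac12\,\rho(K/n)^n. \tag{5}
$$

*Consequently there is an absolute constant $c>0$ such that*

$$
\tfrac12\,(1-e^{-K/n})^{n}\ \le\ \mathcal E_n(K)\ \le\ \tfrac12\,(1-e^{-K/n})^{cn}. \tag{6}
$$

*If $K\to\infty$ and $K/n=\log K-\log\log K-\gamma+o(1)$ for a fixed real $\gamma$, then*

$$
\tfrac12\exp(-e^{\gamma})\le\liminf\mathcal E_n(K)\le\limsup\mathcal E_n(K)\le\tfrac12\exp(-e^{\gamma-1}). \tag{7}
$$

Remarks. (i) By (7), the number of rounds needed for any fixed accuracy $\varepsilon\in(0,\frac12)$ is

$$
\frac{K}{\log K-\log\log K+O(1)}.
$$

Only the $O(1)$ term depends on $\varepsilon$. With any fixed fraction less than one of this number, no method is asymptotically better in the worst case than guessing $\frac12$.

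(ii) The iteration (1), started from any function of the date and the rewards, is a method in our sense. Indeed, if $V^{(n)}$ is a function of $g^n$, then $PV^{(n)}$ is a function of $\mathsf Sg^n$, and $V^{(n+1)}$ is a function of $g^{n+1}$. The same goes for policy iteration and Picard iteration, and for any nonlinear combination of their past iterates. One may also change to a new reference law whose density is computed from the record, such as the maximum-likelihood measure of [14].

(iii) A method may not inspect the state itself, for instance through basis functions supplied with the problem. Some such restriction is unavoidable. If the record contained $X_j$, its law would reveal the whole problem in one round.

PROOF. We first deduce (6) and (7) from (5). Taking $(p,q)=(e^{-\lambda},1)$ gives $\tau(\lambda)\ge1-e^{-\lambda}$, and hence the lower bound in (6). Taking $z=e^{\lambda+1}-1$ gives

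$$
\log\rho(\lambda)\le-\frac{\lambda+1}z+\frac\lambda{z-\lambda-1}=-(1+o(1))\,e^{-\lambda-1}\qquad(\lambda\to\infty), \tag{8}
$$

and taking $z=2\sqrt\lambda$ gives

$$
\rho(\lambda)\le(1+o(1))\sqrt{e\lambda}\qquad(\lambda\to0). \tag{9}
$$

So the ratio $\log\rho(\lambda)/\log(1-e^{-\lambda})$ has lower limit at least $1/e$ at infinity, and at least $1/2$ at zero. Since $\rho$ is nondecreasing, (8) shows that $\rho<1$ everywhere, and the ratio is also bounded away from zero on compact subsets of $(0,\infty)$. This proves (6). In the situation of (7) we have $ne^{-K/n}\to e^\gamma$, so (7) follows from (5), (8) and the bound on $\tau$.

The upper bound in (5) is proved in Section 3. For the lower bound we use the following example, stated generally enough to serve again in Section 4.

Let $A$ be a finite group acting measurably on a probability space $(\mathcal U,\nu)$ and preserving $\nu$. Let $\chi$ be a probability density with respect to $\nu$, and put $\bar\chi(y)=|A|^{-1}\sum_{a}\chi(ay)$. Choose $L\ge1$ and a measurable set $C\subseteq\mathcal U^L$ such that

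$$
q\equiv\int_C\prod_{l=1}^L\chi(y_l)\,d\nu^{\otimes L}\ >\ p\equiv\int_C\prod_{l=1}^L\bar\chi(y_l)\,d\nu^{\otimes L}.
$$

Suppose that $T\ge n(L+1)+1$, and set $t_i=T-1-(n-i)(L+1)$ for $0\le i\le n$. For $0\le i<n$, the $L$ dates $j$ with $t_i<j<t_{i+1}$ are the *active* dates of block $i$. All other dates are *idle*.

Under $P^*$, take independent variables $U_1,W_1,\dots,U_T,W_T$, where each $U_j$ has law $\nu$ and each *key* $W_j$ is uniform on $A$. The starting state is a bit $\iota_0$, and

$$
X_j=(\iota_0,U_1,W_1,\dots,U_j,W_j).
$$

At active dates we put $\varphi_j=\chi(a^{-1}U_{j+1})$. At idle dates we may use either the same formula or $\varphi_j=1$. For the active dates $j$ of block $i$, define recursively

$$
Y_j=\begin{cases}W_j^{-1}U_{j+1}&\text{if }\iota_i=1,\\ W_{j+1}^{-1}U_{j+1}&\text{if }\iota_i=0,\end{cases}
\qquad\quad \iota_{i+1}=\mathbf 1\{(Y_j)_{t_i<j<t_{i+1}}\in C\}. \tag{10}
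$$

Thus $\iota_i$ is a function of $X_{t_i}$. The rewards are $f_j=0$ and $F=\iota_n$.

If $\iota_i=1$ the controller is *informed* during block $i$, and sees each key just before acting. Otherwise she is *blind*, and sees it just afterwards. The prize for winning a block is to be informed in the next.

**Proposition 1** *In this example the two starting states have the same label $g^n_0$, but*

$$
V_0(1)-V_0(0)\ge(q-p)^n.
$$

PROOF OF PROPOSITION 1. The problem after date $t_i$ depends on the past only through $\iota_i$. So $V_{t_i}=v_i(\iota_i)$ for some function $v_i$, and likewise $V_0=v_0$. Put $\Delta_i=v_i(1)-v_i(0)$, so that $\Delta_n=1$.

An informed controller can play $a_j=W_j$, which makes the $Y_j$ of the block independent with density $\chi$. For a blind controller, $W_{j+1}$ is uniform and independent of $U_{j+1}$ and the past. The $Y_j$ are then independent with density $\bar\chi$, whatever she does. Hence

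$$
v_i(1)\ge v_{i+1}(0)+q\Delta_{i+1},\qquad v_i(0)=v_{i+1}(0)+p\Delta_{i+1},
$$

and so $\Delta_0\ge(q-p)^n$.

Turning to the labels, let $h$ be obtained from $g^0$ by any sequence of the operations $\mathsf S$ and $\mathsf D$. Then

$$
\text{for } j\ge t_i,\quad h_j(X_j)\text{ is a function of }\iota_i\text{ and }(U_l,W_l)_{t_i<l\le j}. \tag{11}
$$

This is true of $g^0$. Both operations preserve it, because future pairs $(U_l,W_l)$ are independent of the past under $P^*$, and $\varphi_j$ depends on the path only through $U_{j+1}$.

We now prove by induction on $d\le n$ that $g^d_j$ is a constant function for every $j\le t_{n-d}$. For $d=0$ this holds because $f_j=0$ and $t_n=T-1$. Suppose that it holds for some $d<n$, and write $i=n-d$ and $h=\mathsf Sg^d$.

For $l<t_i$, the record $R^{g^d}_{l,l+1}$ consists of two constants and a function of $U_{l+1}$. So $h_l$ is constant for $l<t_i$. Together with (11), this shows that for $j\le t_{i-1}$ the record $R^h_{j,T}$ is a fixed function of

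$$
(U_{j+1},\dots,U_{t_i}),\qquad \iota_i,\qquad (U_l,W_l)_{l>t_i}. \tag{12}
$$

Condition on $X_{t_{i-1}}$ and on $U_{j+1},\dots,U_{t_i}$. Under either rule in (10), the $Y$-variables of block $i-1$ are obtained by applying $L$ independent uniform group elements to the same $L$ noise variables. So the conditional law of $\iota_i$ depends on these noise variables alone.

The first item in (12) is independent of $X_j$, and the third is independent of everything up to date $t_i$. Therefore the law of (12) given $X_j=x$ does not depend on $x$. Thus $g^{d+1}_j=(\mathsf Dh)_j$ is constant for $j\le t_{i-1}$, which completes the induction. The case $d=n$, $j=0$ is the assertion. ∎

To finish the lower bound, take a pair $(p,q)$ allowed in the definition of $\tau(K/n)$. Increasing $p$ slightly preserves the constraint, so we may assume that $p$ is rational. Let $A=\mathcal U=\mathbb Z_m$ act on itself by translation, with $\nu$ uniform and $pm$ an integer. Take $L=1$, $T=2n+1$, and a set $C$ with $pm$ elements. Let $\chi=q/p$ on $C$ and $\chi=(1-q)/(1-p)$ off $C$, so that $\bar\chi=1$. Use $\varphi_j=1$ at idle dates.

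There are $n$ active dates, each with $H_j\le K/n$, so the problem has entropy at most $K$. By Proposition 1, any $n$-round method gives the same answer at two starting states whose values differ by at least $(q-p)^n$. At one of them its error is at least half of this. ∎

## 3 An algorithm for the upper bound.

The iteration (1) approaches $V$ from above. We shall approach it from below, through functions that satisfy the Bellman inequality once the controller is charged for entropy. Each round lowers the charge.

We extend $f_j$ and $\varphi_j$ linearly to probability vectors $\mu$ on $A$, and define $Ph_{j+1}(x,\mu)$ and $H_j(x,\mu)$ from the mixed density. By convexity, $0\le H_j(x,\mu)\le k_j$. Fix $z>0$, and put

$$
\kappa=1-\frac{\log(1+z)}z,\qquad s=\frac1{z\kappa},\qquad r_j=\frac1{1+sk_j},\qquad G_j=\prod_{i=j}^{T-1}(1+sk_i),
$$

with $G_T=1$. For $\varepsilon>0$, call a sequence $(\ell_j)$ of bounded measurable functions an *$\varepsilon$-bracket* if, for all relevant $j,x,\mu$,

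$$
\ell_j\le V_j, \tag{13}
$$

$$
\ell_T\ge F-\varepsilon, \tag{14}
$$

$$
\ell_j(x)\ge f_j(x,\mu)+P\ell_{j+1}(x,\mu)-\varepsilon sG_{j+1}H_j(x,\mu). \tag{15}
$$

Since $G_j=G_{j+1}+sG_{j+1}k_j$, conditions (14) and (15) make $\ell_j+\varepsilon G_j$ a supersolution of the Bellman equation. So any $\varepsilon$-bracket satisfies

$$
\ell_j\le V_j\le\ell_j+\varepsilon G_j. \tag{16}
$$

**Proposition 2** *Let $\ell$ be an $\varepsilon$-bracket, and put $\theta_j=\varepsilon G_j/z$. Let $\pi_j(x)$ be a measurable choice of maximiser of*

$$
J(\mu)=f_j(x,\mu)+P\ell_{j+1}(x,\mu)-\theta_{j+1}H_j(x,\mu), \tag{17}
$$

*and set*

$$
\alpha_j(x)=\frac{f_j(x,\pi_j(x))+P\ell_{j+1}(x,\pi_j(x))-\ell_j(x)}{\theta_{j+1}}.
$$

*Along a path, define $Z_T=1+(F-\ell_T)(X_T)/\theta_T$ and*

$$
Z_j=1-r_j+r_j\Big\{\alpha_j^+(X_j)+e^{-\alpha_j^-(X_j)}\,\varphi_j\big(X_j,X_{j+1};\pi_j(X_j)\big)\,Z_{j+1}\Big\}, \tag{18}
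$$

*where $\alpha^\pm=\max(\pm\alpha,0)$. Then*

$$
\ell'_j(x)=\ell_j(x)+\theta_j\log E^*[Z_j\mid X_j=x] \tag{19}
$$

*is a $\kappa\varepsilon$-bracket.*

REMARKS. (i) This is one round. The function $J$ is continuous on the simplex, by dominated convergence and (3), so its lexicographically first maximiser is a measurable choice. If $\ell$ is a function of $g^n$, then $J$, $\pi$ and $\alpha$ are functions of $\mathsf Sg^n$, and $\ell'$ is a function of $g^{n+1}$.

(ii) By (2), the constants $\ell^0_j=b_j+\dots+b_T-1$ form a $1$-bracket. After $n$ rounds, (16) gives

$$
0\le V_0-\ell^n_0\le\kappa^nG_0\le\big(\kappa\,e^{sK/n}\big)^n. \tag{20}
$$

Returning the midpoint of this interval and taking the infimum over $z$ proves the upper bound in (5).

(iii) Several ingredients are familiar. Policy iteration with an entropy term is analysed by Cen et al. [6], and with a decreasing temperature by Smirnova & Dohmatob [15]. The exponential transformation of an entropy-penalised problem is the basis of Todorov's work [17]. The logarithm in (19) resembles the damping of Newton's method in Sun & Tran-Dinh [16]. The saving in rounds comes from fitting the temperatures $\theta_j$ to the linear recursion (18).

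PROOF. Put $u_j(x)=E^*[Z_j\mid X_j=x]$ and $d_j=(V_j-\ell_j)/\theta_j\ge0$. Then $u_T=1+d_T$. For $j<T$, suppressing $x$ and writing $r,\alpha,\pi$ for $r_j,\alpha_j(x),\pi_j(x)$, we have

$$
u_j=1-r+r\{\alpha^++e^{-\alpha^-}y\},\qquad y\equiv Pu_{j+1}(x,\pi). \tag{21}
$$

By backward induction each $u_j$ is bounded and bounded away from zero, so $\ell'$ is bounded. Note also that $\theta_{j+1}=r\theta_j=\kappa\varepsilon sG_{j+1}$. We check the three conditions in turn.

*Condition (13).* We show by backward induction that $u_j\le1+d_j$. The Bellman equation gives $d_j/r\ge\alpha+Pd_{j+1}(x,\pi)$, so the induction hypothesis gives

$$
y\le1-\alpha+d_j/r.
$$

If $\alpha\ge0$, then $\alpha+y\le1+d_j/r$. If $\alpha<0$, then $e^\alpha y\le1+d_j/r$, because $e^\alpha(1-\alpha)\le1$ and $d_j\ge0$. In both cases (21) yields $u_j\le1+d_j$. Hence $\ell'_j\le\ell_j+\theta_jd_j=V_j$.

*Condition (14).* We have $0\le d_T\le\varepsilon/\theta_T=z$. Since $d-\log(1+d)$ increases for $d\ge0$,

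$$
F-\ell'_T=\theta_T\{d_T-\log(1+d_T)\}\le\frac\varepsilon z\{z-\log(1+z)\}=\kappa\varepsilon .
$$

*Condition (15).* Write $\theta=\theta_{j+1}$. We must show that, for every $\mu$,

$$
J(\mu)+\theta\,P(\log u_{j+1})(x,\mu)\le\ell'_j(x). \tag{22}
$$

We first remove $\mu$, by the argument behind Csiszár's Pythagorean inequality [10]. Let $\mu_t=(1-t)\pi+t\mu$ for $0<t<1$. Write $\mathrm{KL}(\mu\|\mu')$ for the relative entropy between the transition laws from $x$ under $\mu$ and $\mu'$. Then

$$
(1-t)H_j(x,\pi)+tH_j(x,\mu)-H_j(x,\mu_t)=(1-t)\,\mathrm{KL}(\pi\|\mu_t)+t\,\mathrm{KL}(\mu\|\mu_t).
$$

The other terms in $J$ are linear, so

$$
J(\pi)\ge J(\mu_t)\ge(1-t)J(\pi)+tJ(\mu)+\theta t\,\mathrm{KL}(\mu\|\mu_t).
$$

That is, $J(\mu)+\theta\,\mathrm{KL}(\mu\|\mu_t)\le J(\pi)$. Jensen's inequality gives

$$
P(\log u_{j+1})(x,\mu)\le\mathrm{KL}(\mu\|\mu_t)+\log Pu_{j+1}(x,\mu_t).
$$

Combining these and letting $t\downarrow0$, the left side of (22) is at most

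$$
J(\pi)+\theta\log y=\ell_j(x)+\theta\,(\alpha-H+\log y),\qquad H\equiv H_j(x,\pi).
$$

Since $\theta=r\theta_j$, it remains to prove that

$$
(e^{\alpha-H}y)^r\le u_j. \tag{23}
$$

If $\alpha\le0$, then $H\ge0$ and the weighted arithmetic-geometric mean inequality give $(e^{\alpha-H}y)^r\le1-r+re^\alpha y=u_j$.

Suppose that $\alpha>0$. Applying (15) for $\ell$ at $\mu=\pi$ gives $\alpha\le H/\kappa\le zsk_j$. So we may write $\alpha=\sigma zsk_j$ with $0<\sigma\le1$, and

$$
\alpha-H\le(1-\kappa)\alpha=\sigma sk_j\log(1+z).
$$

Now $rsk_j=1-r$. Using the arithmetic-geometric mean inequality and then Bernoulli's inequality,

$$
\begin{aligned}
(e^{\alpha-H}y)^r&\le\{(1+z)^\sigma\}^{1-r}\,y^r\\
&\le(1-r)(1+z)^\sigma+ry\\
&\le(1-r)(1+\sigma z)+ry\\
&=1-r+r\alpha+ry\ =\ u_j .
\end{aligned}
$$

This proves (23), and completes the proofs of Proposition 2 and Theorem 1. ∎

**Discussion.**

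WHAT DOES A ROUND INVOLVE? At each state on the path we solve the concave problem (17), which needs only one-step integrals. We then run the scalar recursion (18) backwards. We may equally simulate under the policy $\pi$ and drop the factor $\varphi_j$, so no products of likelihood ratios need appear.

WHERE DOES THE LOGARITHMIC SAVING COME FROM? For large $z$, each round multiplies the width of the bracket by $1-\log(1+z)/z$, while the initial width is at most $\exp\{(1+o(1))K/z\}$. So a round pays for about $\log z$ units of entropy, and $z$ can be nearly as large as $K$. The example shows why we cannot do better. A blind controller wins a block of entropy $\lambda$ by luck with probability $e^{-\lambda}$, so a little more than $\log n$ units per block suffice to keep her blind for $n$ blocks.

## 4 Variants of the main result.

In each variant the action set is finite, and the rewards satisfy (2).

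### 4.1 Bounded likelihood ratios.

We return to the hypothesis of [14, Proposition 1]. Let $\mathcal E_n(T,B)$ be the least worst-case error of an $n$-round method over problems with horizon $T$ and $\varphi_j\le B$.

**Theorem 2** *For $B>1$ and $T>2n$, with $c$ as in Theorem 1,*

$$
\tfrac12\,(1-B^{\,2-T/n})^n\ \le\ \mathcal E_n(T,B)\ \le\ \tfrac12\,(1-B^{-T/n})^{cn}. \tag{24}
$$

*For $B=2$ the lower bound holds with two actions. For fixed $B$ and fixed accuracy $\varepsilon\in(0,\frac12)$, the least sufficient number of rounds, as $T\to\infty$, is*

$$
\frac{T\log B}{\log T-\log\log T+O(1)}. \tag{25}
$$

REMARK. The iteration (1) itself can need all $T$ rounds, for every $B>1$. Let the $X_j$ be independent and uniform on $\mathbb Z_m$. Take $\varphi_j=\chi(X_{j+1}-a)$, where $\chi\le B$ vanishes somewhere, as is possible for large $m$. Let all rewards be zero, and start from $V^{(0)}_j=\mathbf 1\{j<T\}$. The pathwise optimiser can always make the first likelihood ratio vanish, and so avoid the one negative term in (1) unless it occurs at the starting date. By induction $V^{(n)}_j=\mathbf 1\{j<T-n\}$, and the error at date $0$ equals $1$ until $n=T$.

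PROOF. The upper bound is (6) with $K=T\log B$.

For the lower bound, take $L=\lfloor(T-1)/n\rfloor-1$, so that $L\ge1$ and $L\ge T/n-2$. Use Proposition 1 with $A=\mathcal U=\mathbb Z_m$ and a set $I\subset\mathbb Z_m$ of density $\beta\in[1/B,1)$. Let $\chi=\beta^{-1}\mathbf 1_I$ and $C=I^L$. Then $q=1$ and $p=\beta^L$, and we let $\beta\downarrow1/B$. For $B=2$ we may take $m=2$.

By (24), the error is close to $\frac12$ when $nB^{-T/n}$ is small, and close to $0$ when it is large. The substitution used for (7), with $K=T\log B$, now gives (25). ∎

### 4.2 The strong form.

In [14, Theorem 3] and in [8], the problem comes with a simulator $X_{j+1}=\xi(j,X_j,a_j,\varepsilon_{j+1})$. One draws the noise once, and optimises over the paths produced by all control sequences. To cover this, redefine $R^g_{i,l}$ as the array of labels $g_j(X_j)$, $i\le j\le l$, along *all* control sequences for a single draw of the noise. The operations $\mathsf S$ and $\mathsf D$ take the laws of these arrays, and $n$-round methods are again defined by (4).

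**Theorem 3** *For problems with $m\ge2$ actions and horizon $T$, with the simulator counted as part of the problem, (24) and (25) hold with $B=m$, under the same conditions on $n$ and $\varepsilon$.*

PROOF. For the upper bound, append the last action to the state, and let $P^*$ be the law under independent uniform actions. Then $\varphi_j$ equals $m$ for the action taken and $0$ for the others. The record of Section 2 is read from a uniformly chosen branch of the new record. By induction, the old labels are functions of the new ones, so Theorem 2 applies.

For the lower bound, take $A=\mathbb Z_m$, with $L$ and the dates $t_i$ as in the last proof. Give block $i$ a separate independent sequence of uniform keys $(W_j)_{t_i<j\le t_{i+1}}$ for each possible list of actions taken before $t_i$. The noise $\varepsilon_j$ generates all the keys with date $j$. The state lists $\iota_0$, the actions taken, and the keys belonging to them.

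Put $\iota_{i+1}=1$ exactly when, at every active date of block $i$, we have $a_j=W_j$ (if $\iota_i=1$) or $a_j=W_{j+1}$ (if $\iota_i=0$). The only reward is $F=\iota_n$. As in Proposition 1, the two starting values differ by at least $(1-m^{-L})^n$.

Different branches use identically distributed keys. So, by the induction that gave (11), a label at a date $j\ge t_i$ depends only on $\iota_i$ and the actions and keys since $t_i$.

Suppose that $g^d_j$ is constant for $j\le t_i$, where $i=n-d\ge1$. Then $h=\mathsf Sg^d$ is constant at dates before $t_i$. Start from any state at date $t_{i-1}$. Whatever $\iota_{i-1}$ may be, the branches that arrive with $\iota_i=1$ are those whose active controls spell one uniformly distributed word. Given this word, the records beyond the different branches are independent, with laws depending only on their values of $\iota_i$.

Thus the law of $R^h_{t_{i-1},T}$ does not depend on the starting state. From an earlier date, the record consists of constants followed by independent copies of this record. So $g^{d+1}_j$ is constant for $j\le t_{i-1}$, and by induction $g^n_0$ is constant. ∎

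### 4.3 Control of a drift.

Suppose that $X_{j+1}=\xi_j(X_j,N_{j+1})$, where under $P^*$ the $N_j$ are independent standard Gaussian vectors. Suppose also that an action shifts the mean of $N_{j+1}$ by a vector of length at most $\sqrt{2K/T}$. This includes the Euler schemes on $[0,1]$ for

$$
dX=b(X)\,dt+\sigma(X)\{\eta(X,a)\,dt+dW\},\qquad |\eta|^2\le2K,
$$

and their path-dependent versions. The likelihood ratios may now be unbounded. Let $\mathcal E^G_n(K)$ be the least worst-case error over these problems, of all dimensions and horizons, for the methods of Section 2.

**Theorem 4** *With $\lambda=K/n$, and $\Phi$ the standard normal distribution function,*

$$
\tfrac12\big\{2\Phi(\sqrt{\lambda/2})-1\big\}^n\ \le\ \mathcal E_n^G(K)\ \le\ \tfrac12\,\rho(\lambda)^n.
$$

*The lower bound uses two actions, two-dimensional noise and a discontinuous path-dependent terminal reward.*

REMARKS. (i) For fixed $K$, this and (9) give $\log\mathcal E^G_n(K)\sim-\frac12n\log n$. This is the square-root-factorial order found for Picard iteration in [12]. The example there is linear, and a change of measure solves it at once. Theorem 4 shows that no method of our class improves the order in general, policy iteration included.

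(ii) Since $2\Phi(\sqrt{\lambda/2})-1\ge1-e^{-\lambda/4}$, a fixed accuracy still takes of order $K/\log K$ rounds.

PROOF. A Gaussian shift of length $\delta$ has relative entropy $\delta^2/2$, and applying $\xi_j$ cannot increase it. So (3) holds with $k_j=K/T$, and Theorem 1 gives the upper bound.

For the lower bound, let $A=\{\pm1\}$ act on $\mathcal U=\mathbb R$ by multiplication, with $\nu$ standard normal. Let $U_j$ be the first coordinate of $N_j$, and $W_j$ the sign of the second. Take $T=n(L+1)+1$ and $\delta=\sqrt{2K/T}$, and put

$$
\chi(y)=e^{\delta y-\delta^2/2},\qquad C=\{y_1+\dots+y_L>L\delta/2\}.
$$

As $L\to\infty$ we have $\delta\sqrt L\to\sqrt{2\lambda}$, so $q=\Phi(\delta\sqrt L/2)\to\Phi(\sqrt{\lambda/2})$. Under $\bar\chi$, the variable $L^{-1/2}\sum y_l$ is a standard normal plus an independent centred term of variance $\delta^2\to0$. Hence $p\to\Phi(-\sqrt{\lambda/2})$, and Proposition 1 gives the result. ∎

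## 5 Conclusions.

For bounded likelihood ratios and fixed accuracy, the $T$ rounds of the pathwise dual iteration can be reduced to about $T\log B/\log T$. No method that sees states only through rewards, likelihood ratios and its own earlier results can do better in the worst case. More generally the count is $K/\log K$, so the reference law affects it through relative entropy.

Two questions remain. The bounds in (7) differ by a factor $e$ in the exponent, and we do not know which is correct. We have also not studied how sampling errors pass through (18) and (19), which would have to be understood before the saving in rounds could be called a saving in computing time.

## A Links to prediction processes and interactive proofs

The labels (4) are a controlled version of the prediction process used by Aldous [2], iterated as in Hoover & Keisler [11]. It is known from [11] that agreement of such objects up to one rank does not imply agreement at the next. Proposition 1 is an example of this kind in which the difference appears in the value of a control problem, and stays close to $1$ at a small cost in entropy. Proposition 2 is a quantitative converse. If two problems have the same $T,A,(b_j),(k_j)$ and the same label $g^n_0$, then by (20) their values differ by at most $\rho(K/n)^n$.

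A control problem can also be read as a game between a prover and a source of random bits. Babai & Moran [3] showed that the number of exchanges in such a game can be reduced, and Aiello, Goldwasser & Håstad [1] proved limits on this relative to an oracle. That analogy suggested looking for a logarithmic saving here. Their results concern verifiers with limited computing power, and our proofs do not use them.
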